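# On adaptive designs and risk rates in finite Markov chain experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several independent finite Markov chains are governed by the same unknown binary parameter, and in each of $n$ steps we may decide which of them to advance and observe. For iid. experiments no such design has a better risk rate than the best single experiment. We show that this fails for irreducible Markov chains whose transition matrices have different zeroes. Adaptation multiplies the rate by at most $1+1/\sqrt2$, and this constant is optimal. We also characterize the chains which are responsible for a gain. For the problem of excluding one of $l$ parameters the largest factor is $\log l+\log\log l+O(1)$.

Keywords: Markov Chain, Bayes risk, Adaptive Design, Large Deviations.

## 1 Introduction

A statistician who has several experiments for the same simple alternative may let the data decide which one to observe next. In this paper we determine how much this freedom can improve the rate of the risk when the experiments are finite Markov chains.

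For one iid. experiment the rate is due to Chernoff [Che52]. Hayashi [Hay09] proved that an adaptive choice among iid. experiments does no better than the constant choice of the best one; see also [NAV13]. In [JMMW24] this was extended to the problem of excluding one of finitely many parameters. Gains from adaptation are known for composite hypotheses [BDS23] and for quantum channels [SHW20]. Controlled Markov observations have been studied with sequential stopping, e.g. in [NV13] and [KS19].

For a single Markov chain and a fixed sample size the rate was found by Scheffel and v. Weizsäcker [SW97]. They showed that, if the two transition matrices have different zeroes, it is governed by *strings*. These are sequences of classes which a path possible under both parameters can traverse in one direction only.

Our question comes from this irreversibility. The paths which carry the risk divide their time among the classes of a string in certain proportions. They must therefore leave each class at a moment which depends on how long the chain will be watched. An adaptive design need not fix this length in advance.

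The main results are in sections 3 and 4. Let $c^*$ be the largest of the rates of the single chains and let $C$ be the optimal adaptive rate. We show (Theorem 1) that

$$c^*\le C\le\Big(1+\frac1{\sqrt2}\Big)c^*$$

for any number of chains and states, and that no smaller constant will do. Thus adaptation can reduce the number of observations needed for a given small risk to nearly the fraction $2-\sqrt2\approx0.586$, but no further. Theorem 2 says that a chain can profit from an iid. companion precisely if its rate is not attained on a single class. Theorem 3 treats $l$ parameters.

The proofs in section 5 analyse a deterministic game, to which the problem is reduced in section 6 by the method of types. The upper bounds rest on the observation that increasing weights on the parameters lead to moves which respect the order of a string. The constant $2-\sqrt2$ is known from online fractional matching. The linear weight function in our upper bound and the identity which it satisfies occur in [HPT+19, Theorem 3.1]. Our proof of optimality is different from the one given there.

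## 2 Notations

Let $\Theta$ be a set of $l\ge2$ parameters. For $u\in\mathbb R^\Theta$ we put $\|u\|=\max_\theta|u_\theta|$. Inequalities between vectors are meant coordinatewise.

A *chain* consists of a finite set $S$ and, for each $\theta$, an initial distribution $\mu_\theta$ and a transition matrix $\pi_\theta$. It is called irreducible if every $\pi_\theta$ is. Our upper bounds do not need irreducibility. Let $\pi=\min_\theta\pi_\theta$ and $\mu=\min_\theta\mu_\theta$ entrywise. A path is *common* if $\pi$ is positive on all its transitions. Paths of length zero are allowed.

By a *class* we mean a communicating class $E$ of $\pi$ which contains a common path of positive length and can be reached by a common path from a state $x$ with $\mu(x)>0$. We write $E\preceq F$ if a common path leads from $E$ to $F$. A *string* is a sequence $E_1\preceq\dots\preceq E_r$ of different classes. We assume that every chain has at least one class, since otherwise the risks below vanish after finitely many steps.

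Let $\mathcal M(E)$ be the set of probability distributions $Q\ll\pi$ on $E\times E$ whose two marginals agree. The marginal is denoted by $(Q_i)$. The functions

$$K_\theta(Q)=\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{Q_i\,\pi_\theta(i,j)}$$

are nonnegative, continuous and convex on the compact convex set $\mathcal M(E)$. With $K(Q)=(K_\theta(Q))_{\theta\in\Theta}$ we define

$$c=\min\Big\|\sum_{j=1}^r\gamma_jK(Q_j)\Big\|,\qquad \bar c=\min_E\ \min_{Q\in\mathcal M(E)}\|K(Q)\|. \tag{1}$$

The first minimum extends over all strings, all $Q_j\in\mathcal M(E_j)$ and all probability vectors $(\gamma_j)$. Clearly $c\le\bar c$.

Now consider a family of chains $a=1,\dots,k$ which are independent under each $\theta$. Let $c_a,\bar c_a$ be their numbers (1) and let $c^*=\max_ac_a$.

**Definition 1:** *A design $d$ selects in each step one of the chains, as a function of the previous observations. This chain makes one transition, which is observed, while the others rest. The initial state of a chain is observed at its first selection. If $P_\theta^{d,n}$ is the law of the record $h$ of the first $n$ steps, we put*

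$$R_n(d)=\sum_h\min_\theta P_\theta^{d,n}(h),\qquad R_n=\min_dR_n(d).$$

**Remark 1:**

i) Let $l=2$. The minimal Bayes risk $B$ of a design equals $R_n(d)/2$ for the uniform prior. For any other strictly positive prior it lies between constant multiples of $R_n(d)$. The entropy risk $H$, i.e. the expected entropy of the posterior, satisfies $(2\log2)B\le H\le B\log(e/B)$ by concavity of the entropy. So all these risks have the same exponential rate.

ii) For general $l$ and the uniform prior, $R_n(d)/l$ is the minimal probability of error when one has to name a parameter which is *not* the true one.

iii) Replacing the record by a function of it can only increase the sum of minima. In particular $R_n$ decreases in $n$. Conditioning on the randomization shows that randomized designs give nothing new.

**Definition 2:** *The game $\Gamma_m$ has $m$ rounds and a score $z\in\mathbb R^\Theta$ which starts at $0$. In each round the statistician names a chain $a$. Nature answers with a class $E$ of this chain and some $Q\in\mathcal M(E)$, and $K(Q)$ is added to $z$. If $E'$ was the class in the preceding answer for the same chain, then $E'\preceq E$ is required. All moves are public. At the end nature pays $\|z\|$ to the statistician.*

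By backward induction and compactness, $\Gamma_m$ has a value $v_m$ and both players have optimal strategies.

## 3 The adaptive risk rates

We begin with the facts which follow directly from the game.

**Proposition 1:**

*a) The limit $C=-\lim\frac1n\log R_n$ exists and equals $\lim v_m/m$. For a single chain $C=c$.*

*b) The best rate of designs whose selections are fixed in advance is $c^*$.*

*c) $c^*\le C\le\max_a\bar c_a$.*

**Proof:** a) The first assertion is Theorem 4 in section 6. For a single chain the classes used by nature form a string. Averaging the measures used in each class gives $v_m\ge mc$ by convexity. Conversely nature can take a minimizer in (1) and use $Q_j$ for $\gamma_jm+O(1)$ consecutive rounds.

b) The constant selection of a best chain has rate $c^*$. Suppose that chain $a$ is to be observed $n_a$ times. A minimum of products is at least the product of the minima. So $R_n(d)$ is at least the product of the risks of the single chains. By a), for each $\varepsilon>0$ this product is at least a constant times $e^{-n(c^*+\varepsilon)}$.

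c) The first inequality follows from b). For the second, nature always answers chain $a$ with the same $Q$ which attains $\bar c_a$. *q.e.d.*

**Remark 2:** For one irreducible chain with $\Theta=\{0,1\}$ and $\pi_0\ne\pi_1$, the identity $C=c$ is Theorem 2 of [SW97], where rates have the opposite sign. That theorem also gives

$$c=-\max_I\inf_{0<t<1}\log\rho(\pi_t^I).$$

Here $I$ runs through the strings, $\rho$ is the spectral radius, and $\pi_t^I$ consists of those diagonal blocks of $(\pi_0(i,j)^t\pi_1(i,j)^{1-t})$ which belong to the classes of $I$.

**Remark 3:** If every string consists of one class, then $\bar c=c$. This covers iid. experiments, irreducible chains whose matrices have the same zeroes, and irreducible reversible chains. By c), adaptation is useless for families of such chains.

Our main result describes the general binary case.

**Theorem 1:** *Let $\Theta=\{0,1\}$.*

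*a) Every finite family of chains satisfies*

$$C\le\Big(1+\frac1{\sqrt2}\Big)c^*.$$

*b) For every $g<1+1/\sqrt2$ there is a finite family of irreducible chains, with at most four states each, such that $c^*>0$ and $C>g\,c^*$.*

## 4 Extensions

The source of the gain can already be seen with two chains.

**Example 1:** Let $\varepsilon>0$. The first chain starts in state 1 and has the matrices

$$\pi_0=\begin{pmatrix}x_0&1-x_0&0&0\\0&y_0&1-y_0&0\\ \frac14&\frac14&\frac14&\frac14\\ \frac14&\frac14&\frac14&\frac14\end{pmatrix},\qquad
\pi_1=\begin{pmatrix}x_1&1-x_1&0&0\\0&y_1&0&1-y_1\\ \frac14&\frac14&\frac14&\frac14\\ \frac14&\frac14&\frac14&\frac14\end{pmatrix},$$

where $x_0=e^{-3-\varepsilon}$, $x_1=y_0=e^{-\varepsilon}$ and $y_1=e^{-3/2-\varepsilon}$. Its classes $\{1\}\preceq\{2\}$ carry the vectors $(3+\varepsilon,\varepsilon)$ and $(\varepsilon,\frac32+\varepsilon)$. The weights $(\frac13,\frac23)$ are optimal in (1), so $c=1+\varepsilon$. The second chain is the same with the parameters interchanged.

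Watch the first chain until it leaves state 1, and then the second until it does so. From then on watch the chain whose loop at state 2 speaks against the parameter which at this moment is the less likely one.

At most $(n+1)^2$ records are possible under both parameters. If such a record contains $n_1$ and $n_2$ loops at state 1 of the two chains, its smaller likelihood has an exponent of at least

$$3\max(n_1,n_2)+\tfrac32(n-2-n_1-n_2)+\varepsilon(n-2)\ \ge\ (\tfrac32+\varepsilon)(n-2).$$

Hence $C\ge\frac32+\varepsilon$, whereas $c^*=1+\varepsilon$.

In fact every chain whose rate requires more than one class admits a gain. The *erasure experiment of rate $c$* is the iid. chain, started in a blank symbol, which shows the blank with probability $e^{-c}$ and the true parameter otherwise. Its only class carries the vector $(c,\dots,c)$.

**Theorem 2:** *Let $l\ge2$. For a chain with the numbers $c,\bar c$ of (1) the following are equivalent.*

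*i) $\bar c=c$.*

*ii) Every family consisting of this chain and one iid. experiment has $C=c^*$.*

*iii) The family consisting of this chain and the erasure experiment of rate $c$ has $C=c$.*

For the identification of one of $l\ge3$ parameters, adaptation can help even with iid. observations [NAV13]. For the exclusion risk $R_n$ it cannot [JMMW24, Theorem 29], so here any gain is due to the dependence. Let $g_l$ be the supremum of $C/c^*$ over all finite families with $l$ parameters and $c^*>0$. Theorem 1 says that $g_2=1+1/\sqrt2$.

**Theorem 3:** *As $l\to\infty$,*

$$\log l+\log\log l-o(1)\ \le\ g_l\ \le\ \log l+\log\log l+1+o(1).$$

*The lower bound holds also if only irreducible chains are admitted.*

## 5 Proofs of Theorems 1, 2 and 3

By Proposition 1 a) it suffices to estimate $v_m$.

**I.** We start with the upper bounds in Theorems 1 and 3. If $c^*=0$, then every $\bar c_a$ vanishes and $C=0$. Otherwise we divide all increments of the score by $c^*$. So in this part we may assume $c^*=1$. Let $M$ be a bound for the norms of all possible increments.

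1. A *weight* is a vector $p\ge0$ with $\sum_\theta p_\theta\le1$.

**Lemma 1:** *Suppose that before round $i$ a weight $p^i$ is chosen, depending on the earlier rounds, and that $p^1\le p^2\le\dots$. Then nature can play so that the increment $u^i$ in round $i$ satisfies $\langle p^i,u^i\rangle\le1$.*

**Proof:** For each chain fix a minimizer $(E_j,Q_j,\gamma_j)_{j\le r}$ in (1). Every weight $p$ satisfies $\sum_j\gamma_j\langle p,K(Q_j)\rangle\le1$. Hence there is a smallest index $j(p)$ with $\langle p,K(Q_{j(p)})\rangle\le1$. The vectors $K(Q_j)$ are nonnegative, so $p\le p'$ implies $j(p)\le j(p')$. Therefore it is legal to answer in round $i$ with the class and the measure of index $j(p^i)$. *q.e.d.*

2. Let $l=2$, $\kappa=1/\sqrt2$, $g>1+\kappa$ and $N=gm$. Interpolate the score linearly to a path $z(\tau)$, $0\le\tau\le m$, and put

$$X(\tau)=1-z_0(\tau)/N,\qquad Y(\tau)=1-z_1(\tau)/N.$$

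Let $\sigma$ be the first time at which $X+Y=\sqrt2$, with $\sigma=\infty$ if there is none. The vectors

$$p(\tau)=\big(1-\kappa X(\tau\wedge\sigma),\ 1-\kappa Y(\tau\wedge\sigma)\big)$$

are weights and increase with $\tau$. Nature applies Lemma 1 with $p^i=p(i-1)$. During one round each coordinate of $p$ grows by at most $M/N$. Hence

$$\int_0^m\langle p,dz\rangle\le m\Big(1+\frac{2M^2}N\Big)=m+\frac{2M^2}g. \tag{2}$$

Suppose that $\|z(m)\|\ge N$, say $z_0(m)\ge N$. Then $\sigma\le m$. Write $X,Y$ for the values at time $\sigma$. After this time $z_0$ still grows by at least $NX$, and its weight is $1-\kappa X=\kappa Y$. Therefore

$$\begin{aligned}\frac1N\int_0^m\langle p,dz\rangle&\ge\int_X^1(1-\kappa x)\,dx+\int_Y^1(1-\kappa y)\,dy+\kappa XY\\&=2-(X+Y)-\kappa+\frac\kappa2(X+Y)^2=2-\sqrt2.\end{aligned}$$

Since $(2-\sqrt2)g>1$, this contradicts (2) for large $m$. Thus $v_m\le gm$ for large $m$, and Theorem 1 a) follows.

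3. For general $l$ we use exponential weights, as is customary in online load balancing [AAF+97]. Let $0<\delta<1$, $g>1/(1-\delta)$ and $N=gm$. Put $p_\theta=\frac\delta l\,e^{z_\theta/N}$, where $z$ is the current score.

The sum of the $p_\theta$ starts at $\delta$. As long as it is at most 1, Lemma 1 applies, and the next increment $u$ raises it by

$$\sum_\theta p_\theta\big(e^{u_\theta/N}-1\big)\le\frac{e^{M/N}}N\langle p,u\rangle\le\frac{e^{M/N}}N.$$

For large $m$ we have $me^{M/N}/N\le1-\delta$. By induction the sum is still at most 1 after the last round, and so $\|z\|\le N\log(l/\delta)$. This gives

$$g_l\le\frac{\log(l/\delta)}{1-\delta}.$$

The choice $\delta=1/\log l$ for $l\ge3$ yields the upper bound in Theorem 3.

**II.** We turn to the lower bounds.

1. A *ladder* is a list $((\theta_1,t_1),\dots,(\theta_r,t_r))$ of *rungs*, with different parameters $\theta_j$ and positive *prices* $t_j$ of sum 1.

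Given $\varepsilon>0$ we associate with it a chain on $\{1,\dots,r\}\cup\{*_\theta:\theta\in\Theta\}$ which starts in 1. Let

$$\pi_\theta(j,j)=\exp\big(-\varepsilon-1_{\{\theta=\theta_j\}}/t_j\big).$$

The remaining mass of row $j$ of $\pi_\theta$ goes to $j+1$ if $j<r$, and to $*_\theta$ if $j=r$. From the starred states the chain jumps uniformly to all states.

Each $\pi_\theta$ is irreducible. No common path leads from 1 to a starred state, so the classes are $\{1\}\preceq\dots\preceq\{r\}$. The class $\{j\}$ adds $\varepsilon$ to every coordinate of the score and a further $1/t_j$ to the coordinate $\theta_j$. Thus

$$c=\varepsilon+\min_\gamma\max_j\gamma_j/t_j=1+\varepsilon.$$

For a finite family of ladders consider the *reduced game*, in which the contributions $\varepsilon$ are omitted. This lowers $v_m$ by exactly $\varepsilon m$. If $w$ is the limit of $v_m/m$ in the reduced game, then

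$$\frac C{c^*}=\frac{w+\varepsilon}{1+\varepsilon}. \tag{3}$$

As $\varepsilon$ is arbitrary, it suffices to find families with large $w$.

We regard nature as standing initially on the first rung of each ladder. A round in which nature moves to a later rung is a *climb*. The number of climbs is bounded independently of $m$.

2. Let $l=2$ and $J\ge2$. For $\theta\in\{0,1\}$ take the ladders

$$\Lambda(\theta,t)=((\theta,t),(1-\theta,1-t)),\quad t=\tfrac1J,\dots,\tfrac{J-1}J,\qquad\text{and}\qquad\Lambda(\theta,1)=((\theta,1)).$$

Their chains have at most four states, and there are at most $2J$ climbs. At any moment let $\alpha$ be the largest $t$ for which nature has climbed in $\Lambda(0,t)$, with $\alpha=0$ if there is none. Define $\beta$ in the same way from the $\Lambda(1,t)$. Both numbers are at most $1-1/J$.

The statistician has two ways to raise $z_1$. He can name $\Lambda(1,\beta+\frac1J)$, where nature still stands on the first rung. Or he can name $\Lambda(0,\alpha)$, to be read as $\Lambda(1,1)$ if $\alpha=0$, where nature stands on the last rung $(1,1-\alpha)$. To *push* $z_1$ means to choose the way with the lower price

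$$t=\min\big(\beta+\tfrac1J,\,1-\alpha\big).$$

Then either nature climbs or $z_1$ grows by $1/t$. Symmetrically he can push $z_0$ at the price $\min(\alpha+\frac1J,1-\beta)$.

Fix a target $N>0$. Let $X$ and $Y$ be $N$ minus the gains of $z_0$ and of $z_1$, respectively, in the rounds without a climb. As long as $X,Y>0$, define

$$\lambda=\max\Big\{\sqrt{X^2+Y^2},\ \frac X{1-\alpha},\ \frac Y{1-\beta}\Big\}. \tag{4}$$

The strategy is to push $z_0$ if $\lambda=Y/(1-\beta)$ and to push $z_1$ otherwise.

To analyse it consider the functions

$$\psi(X,Y,\lambda)=\frac{2XY-(X+Y-\lambda)_+^2}{2\lambda},\qquad\Phi(X,Y)=X+Y-\sqrt{X^2+Y^2}.$$

For $\lambda\le X+Y$ we have $\psi=X+Y-\frac\lambda2-\frac{X^2+Y^2}{2\lambda}$, and for larger $\lambda$ we have $\psi=XY/\lambda$. Differentiation gives the following facts for $X,Y>0$.

(A) As $\lambda$ increases from $\sqrt{X^2+Y^2}$ to $\infty$, the function $\psi$ decreases from $\Phi(X,Y)$ to $0$.

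(B) We have $\partial\psi/\partial Y=\min(X/\lambda,\,1-Y/\lambda)$. In particular $\psi$ is concave in $Y$. The same holds with $X$ and $Y$ interchanged.

Let $\Psi$ be the value of $\psi$ at the current $X,Y$ and the number (4). Initially $\Psi=(2-\sqrt2)N$, and $\Psi\ge0$ by (A). A climb leaves $X,Y$ unchanged and does not lower $\lambda$, so it does not raise $\Psi$.

Now consider a round without a climb, with price $t$ and gain $\Delta=1/t$, after which $X$ and $Y$ are still positive. We claim that $\Psi$ drops by at least

$$\Delta\Big(t-\frac1J\Big)=1-\frac\Delta J. \tag{5}$$

Suppose first that $z_1$ is pushed and $\lambda=X/(1-\alpha)$. The other two terms in (4) decrease, so $\lambda$ does not change. By (B) the drop is at least

$$\Delta\min(X/\lambda,\,1-Y/\lambda)\ge\Delta\min(1-\alpha,\beta)\ge\Delta\big(t-\tfrac1J\big).$$

If $z_0$ is pushed, then $\lambda=Y/(1-\beta)$ and the symmetric argument applies.

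In the remaining case $z_1$ is pushed and $\lambda=\sqrt{X^2+Y^2}$, so that $\Psi=\Phi(X,Y)$. By (A) and the concavity of $\Phi$, the new value of $\Psi$ is at most

$$\Phi(X,Y-\Delta)\le\Phi(X,Y)-\Delta(1-Y/\lambda)\le\Phi(X,Y)-\Delta\beta.$$

Since $\beta\ge t-\frac1J$, the claim is proved.

The gains $\Delta$ of all these rounds add up to less than $2N$. Summing (5) shows that there are at most $(2-\sqrt2+\frac2J)N$ such rounds. Given a large $m$, choose $N$ so that

$$m=\Big(2-\sqrt2+\frac2J\Big)N+2J+1.$$

Then $X$ and $Y$ cannot both stay positive for $m$ rounds, and hence $v_m\ge N$. We obtain

$$w\ge\frac1{2-\sqrt2+2/J}.$$

The right side tends to $1+1/\sqrt2$ as $J\to\infty$. Together with (3) this proves Theorem 1 b).

3. Let $w_l$ be the supremum of $w$ over all finite families of ladders on $l$ parameters. The reduced game makes sense for $l=1$ too, with $w_1=1$. For $l\ge2$ we have $w_l\le g_l<\infty$ by (3) and part I. We show that

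$$w_{l+1}\ge f(w_l),\qquad\text{where }f(w)=\frac w{1-e^{-w}}. \tag{6}$$

Take a family $\mathcal F$ on $l$ parameters with reduced values $v_m$ and limit $w$. Let $\vartheta$ be a new parameter. For $\Lambda\in\mathcal F$ and $t=\frac1J,\dots,\frac{J-1}J$ let $\Lambda_t$ consist of the rung $(\vartheta,t)$, followed by the rungs of $\Lambda$ with their prices multiplied by $1-t$. Put $\Lambda_0=\Lambda$. The new family consists of all these ladders and of $((\vartheta,1))$.

Let $\alpha$ be the largest $t>0$ such that nature has left the first rung of $\Lambda_t$ for every $\Lambda\in\mathcal F$, with $\alpha=0$ if there is none. The statistician has two options.

First, nature still stands on the rung $(\vartheta,\alpha+\frac1J)$ of some ladder. By naming this ladder he pushes $z_\vartheta$ at the price $\alpha+\frac1J$.

Second, he can *retreat*: during the remaining $m'$ rounds he plays an optimal strategy for $\mathcal F$ on the ladders $\Lambda_\alpha$. Nature's answers are legal in the game of $\mathcal F$, and all gains are divided by $1-\alpha$. So a retreat secures the payoff $v_{m'}/(1-\alpha)$.

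Let $i$ be the number of rounds without a climb so far. The statistician pushes $z_\vartheta$ until

$$\frac{w(m-i)}{1-\alpha}\ge f(w)\,m \tag{7}$$

holds, and then retreats. At that moment $m'\ge m-i-O(1)$. Moreover $1/(1-\alpha)\le J$, and $v_{m'}\ge wm'-o(m)$ uniformly in $m'\le m$. So his payoff is at least $f(w)m-o(m)$.

If he never retreats, the failure of (7) means that before each round

$$\alpha<e^{-w}+(1-e^{-w})\,i/m.$$

Summing the gains over the $m-O(1)$ rounds without a climb we get

$$\frac{z_\vartheta}m\ge\int_0^1\frac{dx}{e^{-w}+1/J+(1-e^{-w})x}-o(1).$$

The integral is less than $f(w)$ and tends to $f(w)$ as $J\to\infty$. Since $f$ is continuous, (6) follows.

From (6) we have $w_{l+1}\ge w_l+w_le^{-w_l}$, and hence $w_l\to\infty$. The function $\varphi(w)=e^w/w$ is increasing and convex on $[1,\infty)$. Therefore

$$\varphi(w_{l+1})-\varphi(w_l)\ge\varphi'(w_l)\,w_le^{-w_l}=1-\frac1{w_l}.$$

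Summation gives $e^{w_l}\ge(1-o(1))\,l\,w_l$. This implies first $w_l\ge\log l-o(1)$ and then $w_l\ge\log l+\log\log l-o(1)$. Theorem 3 is proved.

**III.** It remains to prove Theorem 2. Proposition 1 c) and Remark 3 show that i) implies ii), and iii) is a special case of ii).

Assume now that $\bar c>c$. Choose $b\in(0,1)$ with $\delta:=\bar c(1-b)-c>0$. Let $r$ be the number of classes of the given chain and put $m_j=\lfloor b^jm\rfloor$. Nature can change the class at most $r-1$ times. So if this chain is named throughout, the class is constant during at least one of the $r$ intervals of rounds $(m_{j+1},m_j]$, $j=r-1,\dots,0$.

The statistician names the given chain up to the end $m_j$ of the first such interval. By convexity of the $K_\theta$ the score then has norm at least $\bar c(m_j-m_{j+1})$. Afterwards he names the erasure experiment, which adds $c$ to every coordinate in every round. Thus his payoff is at least

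$$\bar c(m_j-m_{j+1})+c(m-m_j)\ge cm+\delta b^{r-1}m-\bar c.$$

Hence $C\ge c+\delta b^{r-1}>c$, and iii) fails. *q.e.d.*

## 6 Large Deviations for Adaptively Observed Markov Chains

Here we justify the passage to the game. The two estimates in the next lemma are versions of the usual counting and change of measure arguments (cf. [DZ93, section 3.1]). The device of closing a path to a loop is also used in [SW97, section 6].

For a path $\omega$ let $\pi_\theta(\omega)$ be the product of its transition probabilities. A *type* is the set of all paths with given first state, last state and transition counts.

**Lemma 2:** *Let $E$ be a class of a chain.*

*a) There is a constant $A\ge1$ such that for each type $T$ of common paths in $E$ of length $L\ge1$ there is a $Q_T\in\mathcal M(E)$ with*

$$\sum_{\omega\in T}\pi_\theta(\omega)\le A\,e^{-LK_\theta(Q_T)}\quad\text{for all }\theta.$$

*b) Let $Q\in\mathcal M(E)$ and $\varepsilon>0$, and suppose that a common path leads from $x$ to $E$. For all large $L$ there is a probability distribution $\nu$ on the common paths of length $L$ from $x$ to $E$ with*

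$$\pi_\theta(\omega)\ge\nu(\omega)\,e^{-L(K_\theta(Q)+\varepsilon)}\quad\text{for all }\omega\text{ and }\theta.$$

**Proof:** a) Fix a common path $\omega'$ of length $r<\#S$ from the last state of $T$ to the first. For $\omega\in T$ the closed path $\omega\omega'$ has an empirical pair measure $Q=Q_T\in\mathcal M(E)$ which does not depend on $\omega$. Let $q(i,j)=Q_{ij}/Q_i$ on the states with $Q_i>0$. Then

$$\pi_\theta(\omega)\,\pi_\theta(\omega')=q(\omega\omega')\,e^{-(L+r)K_\theta(Q)}.$$

Now sum over $T$. The numbers $q(\omega\omega')$ have sum at most 1, $K_\theta$ is nonnegative, and $\pi_\theta(\omega')$ is bounded below by a positive constant.

b) Some element of $\mathcal M(E)$ charges all common transitions in $E$, for instance the empirical pair measure of a closed common path through all of them. By mixing and continuity we may assume that $Q$ has this property. Then $q(i,j)=Q_{ij}/Q_i$ is irreducible on $E$.

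Let $\nu'$ be the law of the path of length $L$ which follows a fixed common path from $x$ into $E$ and continues according to $q$. By the ergodic theorem the event

$$\Big\{\omega:\ \frac1L\log\frac{\nu'(\omega)}{\pi_\theta(\omega)}\le K_\theta(Q)+\frac\varepsilon2\ \text{ for all }\theta\Big\}$$

has $\nu'$-probability at least $\frac12$ for large $L$. Take for $\nu$ the conditional law given this event. The resulting factor 2 is at most $e^{L\varepsilon/2}$ for large $L$. *q.e.d.*

**Theorem 4:** *Consider $k$ chains with altogether $s$ states. For every $m>s$*

$$\frac{v_{m-s}}m\le\liminf_{n\to\infty}\Big(-\frac1n\log R_n\Big)\le\limsup_{n\to\infty}\Big(-\frac1n\log R_n\Big)\le\frac{v_{m+k}}m.$$

*Consequently $-\frac1n\log R_n$ and $v_m/m$ converge to the same finite limit.*

**Proof:** 1. Let $L=\lfloor n/m\rfloor$. We use $m$ blocks of $L$ steps, each spent on one chain, and ignore the remaining steps. A block is called regular if it is a common path within one class.

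The design follows an optimal strategy of the statistician in $\Gamma_{m-s}$. A regular block of type $T$ in the class $E$ is entered into the game as nature's answer $(E,Q_T)$. After any other block the same chain is selected again. Once the game is over, or the record has become impossible under some parameter, chain 1 is selected.

Only records which are possible under all parameters contribute to the risk. In such a record all answers are legal. After an irregular block the chain can never return to the first state of this block. So there are at most $s$ irregular blocks. The game is therefore completed, with a score $\|z\|\ge v_{m-s}$.

Group these records according to the types of their blocks. For fixed $m$ the number of groups is polynomial in $L$. Within a group $G$ the selected chains and the score are constant. Lemma 2 a), with a constant $A$ valid for all classes, gives

$$\sum_{h\in G}\min_\theta P_\theta^{d,mL}(h)\le\min_\theta P_\theta^{d,mL}(G)\le\min_\theta A^me^{-Lz_\theta}\le A^me^{-Lv_{m-s}}.$$

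This proves the first inequality.

2. Let $L=\lceil n/m\rceil$ and let $d$ be any design. We imitate $d$ by a block design $d'$. Whenever $d$ asks for a transition which has not yet been observed, $d'$ observes the next $L$ transitions of that chain and stores them.

If $d$ uses chain $a$ exactly $n_a$ times, this takes $\sum_a\lceil n_a/L\rceil\le m+k$ blocks. We add blocks of chain 1 to make the number equal to $m+k$. The record of $d$ is a function of the record of $d'$. By Remark 1 iii), $R_n(d)\ge R_{(m+k)L}(d')$.

Fix $\varepsilon>0$ and an optimal strategy of nature in $\Gamma_{m+k}$. The statistician has finitely many sequences of moves, so only finitely many answers $(E,Q)$ occur. For large $L$, independently of $d$, Lemma 2 b) applies to all of them.

We construct a probability distribution $\nu$ on the records of $d'$. When $d'$ selects a chain, let $(E,Q)$ be nature's answer. If the chain is selected for the first time, start it in a fixed state $x$ with $\mu(x)>0$ from which a common path leads to $E$. Otherwise its current state lies in a class $E'\preceq E$. In either case draw the block from the distribution in Lemma 2 b).

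Every record obtained in this way has a score with $\|z\|\le v_{m+k}$. Hence for all $\theta$ and $h$

$$P_\theta^{d',(m+k)L}(h)\ge\mu_{\min}^k\,\nu(h)\,e^{-L(v_{m+k}+(m+k)\varepsilon)},$$

where $\mu_{\min}$ is the least positive value of $\mu$ among all chains. Take the minimum over $\theta$ and sum over $h$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the last inequality.

Finally, $v_m/m$ is bounded. As $m\to\infty$, the two inequalities show that the lower limit of $-\frac1n\log R_n$ is at least $\limsup v_m/m$, and that its upper limit is at most $\liminf v_m/m$. So all four numbers agree. *q.e.d.*

## 7 Conclusion

For a simple alternative, an adaptive choice among Markov chain experiments can have a better risk rate than each of them. The reason is that the classes of a string can be visited in one order only. The optimal bound for the factor gained is $1+1/\sqrt2$, and irreducible chains with at most four states come arbitrarily close to it. For the exclusion of one of $l$ parameters the optimal bound is $\log l+\log\log l+O(1)$. We have not determined the constant term in this expansion, nor the best factor for a prescribed number of chains. For two chains and two parameters Example 1 shows that the latter is at least $3/2$.

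## References

[AAF+97] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44:486–504, 1997.

[BDS23] B. Bergh, N. Datta and R. Salzmann. Composite classical and quantum channel discrimination. arXiv:2303.02016, 2023.

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Stat.*, 23:493–507, 1952.

[DZ93] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications.* Jones and Bartlett, Boston, 1993.

[Hay09] M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory*, 55:3807–3820, 2009.

[HPT+19] Z. Huang, B. Peng, Z.G. Tang, R. Tao, X. Wu and Y. Zhang. Tight competitive ratios of classic matching algorithms in the fully online model. *Proc. SODA*, 2019. arXiv:1810.07903.

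[JMMW24] K. Ji, H.K. Mishra, M. Mosonyi and M.M. Wilde. Barycentric bounds on the error exponents of quantum hypothesis exclusion. arXiv:2407.13728, 2024.

[KS19] P.N. Karthik and R. Sundaresan. Learning to detect an odd Markov arm. arXiv:1904.11361, 2019.

[NAV13] S. Nitinawarat, G. Atia and V.V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control*, 58:2451–2464, 2013.

[NV13] S. Nitinawarat and V.V. Veeravalli. Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost. arXiv:1310.1844, 2013.

[SHW20] F. Salek, M. Hayashi and A. Winter. Usefulness of adaptive strategies in asymptotic quantum channel discrimination. arXiv:2011.06569, 2020.

[SW97] P. Scheffel and H. v. Weizsäcker. On risk rates and large deviations in finite Markov chain experiments. Version of June 25, 1997.
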